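\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Js}{J_{\mathrm{slack}}}
\newcommand{\Jd}{J_{\mathrm{droop}}}
\newcommand{\Ja}{J_{\mathrm{DAPI}}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\begin{document}
\title{A Short Proof of the Scaling Laws for Voltage Controllers
in Multi-Terminal HVDC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Andreasson, Tegling,
Sandberg and Johansson on DC grids with $n$ buses, uniform capacitances and
gains, and line resistances bounded above and below. Under slack bus control,
the squared $\mathcal H_2$ norm per bus grows at least like $n$ on
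1-dimensional lattices and like $\log n$ on 2-dimensional ones. Under droop or
distributed averaging proportional-integral (DAPI) control, it is bounded
independently of the network. We obtain both growth rates from the slowest mode
alone, by numbering the buses in order of distance from the slack bus and
estimating one Rayleigh quotient. The argument applies to every finite
connected subgraph of these lattices or their fuzzes. A standard cosine
expansion gives matching upper bounds on boxes of bounded aspect ratio. We also
rederive the exact norm formulas under their original assumptions, and show by
example that droop control is not always better than slack bus control.
\end{abstract}

\section{Introduction}
A multi-terminal high-voltage DC (MTDC) grid must keep its voltages near their
nominal values, however many terminals it has. This task can be given to a
single \emph{slack bus}, or shared among all buses through \emph{droop} or
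\emph{DAPI} control. Andreasson, Tegling, Sandberg and Johansson~\cite{ATSJ}
compared these strategies in an $\mathcal H_2$ metric, for uniform parameters
and bounded resistances. Their main result, \cite[Theorem~4]{ATSJ}, says that
the slack bus cost grows like $n$ and $\log n$ on lattices of dimension one and
two, whereas the other two costs stay bounded on all networks.

The proof in~\cite{ATSJ} of the growth rates combines four outside results:
Cauchy's interlacing theorem, the Gutman--Mohar formula for the Kirchhoff
index, Rayleigh's monotonicity law, and the estimates of effective resistance
in lattices and fuzzes given by Barooah and Hespanha~\cite{BH}. The rates
themselves come from the last of these. Two other routes are available. One can
write the cost as a sum of effective resistances to the slack bus~\cite{PYZ},
and bound these by constructing disjoint cutsets and applying the Nash-Williams
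inequality~\cite[Ch.~2]{LP}. On a torus, one can instead compute the whole
spectrum by Fourier analysis and estimate the resulting sum~\cite{BJMP,RFF}.

The purpose of this paper is to show that the lower bounds need none of these
tools. Number the buses by distance from the slack bus. The smallest centered
cube that contains bus $i$ then contains at least $i$ lattice points. This one
observation bounds both the numerator and the denominator of a Rayleigh
quotient, and that quotient already has the full growth rate. Long lines,
unequal resistances, boundaries and missing buses require no separate argument.

Several ingredients are classical. Rayleigh quotients of grounded Laplacians
are used in~\cite{PS,TMS} with indicator vectors, which here would give only a
constant bound. Linear and logarithmic test functions are familiar from the
recurrence of random walks~\cite{LP}, and the logarithmic correction to the
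principal eigenvalue for point obstacles in the plane is known; see,
e.g.,~\cite{DS}. Our upper bounds use a standard storage function
(compare~\cite{SPMD}) and the cosine version of the Fourier method; grid
resistance bounds of this kind go back at least to~\cite{CRRST}. Our
contribution is the reduction of the lower bounds to one mode, together with
the ordering argument that estimates it.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:norms}
evaluates the norms. Section~\ref{sec:scaling} proves the scaling theorem.
Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} concludes.

\section{Model and problem setup}\label{sec:model}

\subsection{Notation}
The network is a connected undirected graph $\mathcal G$ with buses
$1,\dots,n$, where $n\ge2$, line set $\mathcal E$, and resistances $R_{ij}>0$.
Its Laplacian $L$ is the symmetric matrix with quadratic form
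\[
D(f)=f^TLf=\sum_{\{i,j\}\in\mathcal E}\frac{(f_i-f_j)^2}{R_{ij}},
\]
and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Removing row
and column $1$ gives the grounded Laplacian $\tilde L$, whose quadratic form is
$D$ restricted to $f_1=0$. Since $D$ vanishes only on constants, its
eigenvalues $\tilde\lambda_1\le\dots\le\tilde\lambda_{n-1}$ are positive. We
write $|\cdot|$ for the Euclidean norm and $\log$ for the natural logarithm.

\subsection{Model and controllers}
As in~\cite{ATSJ}, the voltage deviations obey $C\dot V=-LV+u$, where $u$ is
the controlled current. Slack bus control fixes $V_1=0$ and leaves
$\tilde V=(V_2,\dots,V_n)^T$ uncontrolled. Droop control sets $u=-K_PV$, and
DAPI control adds an integral state $z$. The closed loops are
\begin{align}
\tilde C\dot{\tilde V}&=-\tilde L\tilde V,
 \tag{$\mathcal S_{\mathrm{slack}}$}\\
C\dot V&=-(L+K_P)V,
 \tag{$\mathcal S_{\mathrm{droop}}$}\\
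C\dot V&=-(L+K_P)V-z,\qquad K\dot z=V-L_qz.
 \tag{$\mathcal S_{\mathrm{DAPI}}$}
\end{align}
Here $C$, $K_P$ and $K$ are positive diagonal matrices, $\tilde C$ is $C$
without bus $1$, and $L_q$ is the Laplacian of a connected undirected
communication graph.

\subsection{Performance metric}
Let $J$ be the squared $\mathcal H_2$ norm from a disturbance added to the
derivatives of the free voltages to the output $V/\sqrt n$. By Parseval's
identity,
\begin{equation}\label{eq:J}
J=\frac1n\sum_{b}\int_0^\infty|V^{b}(t)|^2\,dt,
\end{equation}
where $b$ runs through any orthonormal basis of the free voltages, and $V^b$ is
the response to $V(0)=b$, $z(0)=0$. This is the normalization in which the
formulas stated in~\cite{ATSJ} hold. If $C=cI$ and the disturbance is added to
$C\dot V$ instead, every cost below is divided by $c^2$.

\section{$\mathcal H_2$ norm evaluation}\label{sec:norms}
The exact formulas rest on two assumptions from~\cite{ATSJ}.

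\begin{assumption}[Uniform parameters]\label{as:uniform}
$C=cI$, $K_P=k_PI$ and $K=kI$, with $c,k_P,k>0$.
\end{assumption}

\begin{assumption}[Communication graph]\label{as:comm}
$L_q=\gamma L$ for some $\gamma>0$.
\end{assumption}

The next statement is \cite[Theorem~1]{ATSJ}. Only its first formula is needed
for the scaling theorem.

\begin{theorem}[Exact performance]\label{th:exact}
Under Assumption~\ref{as:uniform},
\begin{equation}\label{eq:exact}
\Js=\frac{c}{2n}\sum_{i=1}^{n-1}\frac1{\tilde\lambda_i}
   =\frac{c}{2n}\tr\tilde L^{-1},
\qquad
\Jd=\frac{c}{2n}\sum_{i=1}^n\frac1{\lambda_i+k_P}.
\end{equation}
If Assumption~\ref{as:comm} also holds, then
\begin{equation}\label{eq:dapi}
\Ja=\frac{c}{2n}\sum_{i=1}^n\left(\lambda_i+k_P+
\frac{c\gamma\lambda_i}
{c\gamma^2\lambda_i^2+k\gamma\lambda_i(\lambda_i+k_P)+k}\right)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Use an eigenbasis of $\tilde L$ or of $L+k_PI$ in~\eqref{eq:J}. An eigenvector
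with eigenvalue $a$ decays as $e^{-at/c}$, so its integral is $c/(2a)$. This
proves~\eqref{eq:exact}.

For DAPI control, let $Lb=\lambda b$, $a=\lambda+k_P$ and $g=\gamma\lambda$.
The response is $V=vb$, $z=\zeta b$, where
\[
c\dot v=-av-\zeta,\qquad k\dot\zeta=v-g\zeta,\qquad v(0)=1,\quad\zeta(0)=0.
\]
This system has negative trace and positive determinant, so it decays
exponentially. Let $P$, $Q$, $Z$ be the integrals of $v^2$, $v\zeta$, $\zeta^2$
over $[0,\infty)$. Integrating the derivatives of $v^2$, $\zeta^2$ and $v\zeta$
gives, in turn,
\[
aP+Q=c/2,\qquad Q=gZ,\qquad cP=(ka+cg)Q+kZ.
\]
The last two equations give $Q=cgP/(cg^2+kag+k)$. Solving the first for $P$ and
summing over the eigenbasis gives~\eqref{eq:dapi}.
\end{proof}

\begin{corollary}\label{cor:order}
Under Assumptions~\ref{as:uniform} and~\ref{as:comm},
$\ c/(2nk_P)<\Ja<\Jd$.
\end{corollary}

\begin{proof}
The eigenvalue $\lambda_1=0$ contributes $c/(2nk_P)$ to both costs. Every other
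term of~\eqref{eq:dapi} is positive and smaller than its droop counterpart.
\end{proof}

Corollary~2 of~\cite{ATSJ} also asserts $\Jd<\Js$ for all gains. That assertion
is false: on a fixed network $\Jd\to\infty$ as $k_P\to0$, while $\Js$ does not
depend on $k_P$. The scaling theorem is unaffected.

\section{Performance scaling in lattice networks}\label{sec:scaling}
We now let the network grow, keeping the lines comparable to one another.

\begin{assumption}[Bounded resistances]\label{as:res}
Every line satisfies $\Rl\le R_{ij}\le\Ru$, for fixed $\Rl,\Ru>0$.
\end{assumption}

For the lower bounds we discard all modes but the slowest.

\begin{lemma}[Slowest mode]\label{lem:mode}
Under Assumption~\ref{as:uniform}, every nonzero $f\in\mathbb R^n$ with $f_1=0$
satisfies
\[
\Js\ge\frac{c}{2n\tilde\lambda_1}\ge\frac{c}{2n}\,\frac{|f|^2}{D(f)}.
\]
\end{lemma}

\begin{proof}
Keep the first term of $\Js$ in~\eqref{eq:exact}, and use
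$D(f)\ge\tilde\lambda_1|f|^2$.
\end{proof}

\begin{definition}[Lattice and fuzz]
For an integer $h\ge1$, the \emph{$h$-fuzz} of $\mathbb Z^d$ joins distinct
points $x,y\in\mathbb Z^d$ whenever $\|x-y\|_1\le h$. The case $h=1$ is the
\emph{lattice}.
\end{definition}

\begin{definition}[Box]
A \emph{box} is the subgraph of the lattice induced on
$\prod_{l=1}^d\{1,\dots,m_l\}$. With $m=\max_lm_l$ and $n=\prod_lm_l$, its
\emph{aspect ratio} is $\kappa=m^d/n$. Cubes have $\kappa=1$.
\end{definition}

\begin{theorem}[Performance scaling]\label{th:main}
Let Assumptions~\ref{as:uniform} and~\ref{as:res} hold, and let the slack bus
be located anywhere.
\begin{enumerate}
\item[(i)] If $\mathcal G$ is any connected $n$-bus subgraph of the $h$-fuzz of
$\mathbb Z^d$, then
\[
\Js\ge\frac{c\Rl}{96h^3}\,n\quad(d=1),\qquad
\Js\ge\frac{c\Rl}{1024h^4}\,\log n\quad(d=2).
\]
\item[(ii)] On every network, $\Jd\le c/(2k_P)$ and $\Ja\le c/(2k_P)$.
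\item[(iii)] If $\mathcal G$ has a $d$-dimensional box of aspect ratio $\kappa$
as a spanning subgraph, as does any $h$-fuzz restricted to that box, then
\[
\Js\le4c\Ru\,n\quad(d=1),\qquad
\Js\le16\kappa c\Ru\log n\quad(d=2),\qquad
\Js\le4^d\kappa c\Ru\quad(d\ge3).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain all the inequalities stated in
\cite[Theorem~4 and Table~I]{ATSJ}. Part (iii) makes the scaling two-sided, and
covers the claim of boundedness for $d\ge3$ made in the proof there.

\begin{proof}
(i) Put the slack bus at the origin, and number the buses so that their
positions satisfy $0=\|x_1\|_\infty\le\dots\le\|x_n\|_\infty$. Let
$s_i=2\|x_i\|_\infty+1$. The cube $\{x:\|x\|_\infty\le\|x_i\|_\infty\}$ has
$s_i^d$ lattice points and contains buses $1,\dots,i$. Hence
\begin{equation}\label{eq:count}
s_i^d\ge i.
\end{equation}
Along a line $\{i,j\}$ with $i<j$ we have $0\le s_j-s_i\le2h$.

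For $d=1$, take $f_i=s_i-1$. Then $f_1=0$, and $f_i\ge i-1$
by~\eqref{eq:count}. Each bus $i<n$ is the lower-numbered end of at most $2h$
lines, so
\[
D(f)\le\frac{8h^3}{\Rl}(n-1),\qquad
|f|^2\ge\sum_{i=1}^n(i-1)^2\ge\frac{n^2(n-1)}6 .
\]

For $d=2$, take $f_i=\log s_i$. Then $f_1=0$, and~\eqref{eq:count} gives both
\[
f_i\ge\tfrac12\log i
\qquad\text{and}\qquad
0\le f_j-f_i\le\frac{s_j-s_i}{s_i}\le\frac{2h}{\sqrt i}
\]
along each line with $i<j$. Each bus meets at most $2h(h+1)\le4h^2$ lines, so
\[
D(f)\le\frac{16h^4}{\Rl}\sum_{i=1}^{n-1}\frac1i\le\frac{32h^4}{\Rl}\log n,
\qquad
|f|^2\ge\frac1n\Bigl(\sum_if_i\Bigr)^2\ge\frac{(\log n!)^2}{4n}
\ge\frac{n\log^2n}{16}.
\]
Here we used $1/i\le2\log(1+1/i)$ and $(n!)^2=\prod_{i=1}^n i(n+1-i)\ge n^n$.
In both dimensions, Lemma~\ref{lem:mode} gives the stated bound.

\smallskip
(ii) Along a DAPI trajectory the cross terms cancel, leaving
\[
\frac{d}{dt}\bigl(c|V|^2+k|z|^2\bigr)
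=-2k_P|V|^2-2V^TLV-2z^TL_qz\le-2k_P|V|^2 .
\]
The same holds for droop control with $z$ omitted. The differentiated quantity
starts at $c$ and is nonnegative, so each of the $n$ integrals in~\eqref{eq:J}
is at most $c/(2k_P)$.

\smallskip
(iii) The Laplacian $L_0$ of the box with unit resistances satisfies
$f^TL_0f\le\Ru D(f)$. Its orthonormal eigenvectors are products of the discrete
cosine vectors that diagonalize a path~\cite{Strang}. They and their
eigenvalues are, for integers $0\le p_l<m_l$,
\[
\phi_p(x)=\frac1{\sqrt n}\prod_{l=1}^d\epsilon_{p_l}
\cos\frac{\pi p_l(x^{(l)}-\frac12)}{m_l},\qquad
\mu_p=4\sum_{l=1}^d\sin^2\frac{\pi p_l}{2m_l},
\]
where $x^{(l)}$ is the $l$th coordinate, $\epsilon_0=1$, and
$\epsilon_r=\sqrt2$ for $r\ge1$. Thus $\phi_0$ is constant,
$\phi_p(x)^2\le2^d/n$, and $\mu_p\ge4\|p\|_\infty^2/m^2$.

Fix a bus $i\ne1$. Let $f$ be the corresponding column of $\tilde L^{-1}$,
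extended by $f_1=0$, and let $\rho=f_i>0$ be its diagonal entry. Then
$D(f)=\rho$. Expand $f=\sum_p\alpha_p\phi_p$. The constant term drops out of
$f_i-f_1$, so Cauchy--Schwarz gives
\[
\rho^2=(f_i-f_1)^2
\le\Bigl(\sum_p\mu_p\alpha_p^2\Bigr)\sum_{p\ne0}\frac{4\cdot2^d}{n\mu_p}
\le\Ru\rho\,\frac{2^dm^2}{n}\sum_{p\ne0}\frac1{\|p\|_\infty^2}.
\]
At most $(r+1)^d-r^d\le2^dr^{d-1}$ indices have $\|p\|_\infty=r$. Divide by
$\rho$ and sum the diagonal entries in~\eqref{eq:exact} to obtain
\[
\Js\le\frac{4^d\kappa c\Ru}{2}\;m^{2-d}\sum_{r=1}^{m-1}r^{d-3}.
\]
The sum is at most $2$ for $d=1$, where $m=n$ and $\kappa=1$. It is at most
$2\log m\le2\log n$ for $d=2$, and at most $m^{d-2}$ for $d\ge3$.
\end{proof}

The proof shows that, on lattices and fuzzes over 1- and 2-dimensional boxes of
bounded aspect ratio, the slowest mode carries at least a fixed fraction of the
cost. This explains why interlacing lengthens the argument. It replaces
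$\tilde\lambda_1$ by $\lambda_2$, which is at least $4/n$ on a square with unit
resistances. The first term of the cost then drops from order $\log n$ to a
constant, and the logarithm must be recovered from the rest of the spectrum.

Theorem~\ref{th:main} also restores the ordering claimed
in~\cite[Corollary~2]{ATSJ} for large networks. Under
Assumptions~\ref{as:uniform}--\ref{as:res}, the networks in part (i) satisfy
$\Ja<\Jd<\Js$ as soon as $k_P\Rl\,n>48h^3$ for $d=1$, or
$k_P\Rl\log n>512h^4$ for $d=2$. We have not optimized these constants.

\section{Example}\label{sec:example}
Consider a path of $n$ buses with all resistances equal to $R$ and the slack
bus at one end, under Assumptions~\ref{as:uniform} and~\ref{as:comm}. The entry
of $\tilde L^{-1}$ for buses $i,j$ is $R(\min(i,j)-1)$, so
\[
\Js=\frac{cR(n-1)}4 .
\]
Lemma~\ref{lem:mode} with $f_i=i-1$ gives $\Js\ge cR(2n-1)/12$, which is more
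than two thirds of the exact value for every $n$. Since a path is a subgraph of
every lattice, the example also shows that part (iii) needs a condition on the
shape of the network.

By Theorem~\ref{th:main}(ii), both distributed controllers beat the slack bus
when $k_PR(n-1)>2$. By Corollary~\ref{cor:order}, the slack bus beats both when
$k_PRn(n-1)\le2$. For instance, $n=2$ and $R=k_P=1$ give $\Js=c/4$ and
$\Jd=c/3$.

\section{Summary and Conclusions}\label{sec:conclusion}
For uniform parameters and bounded resistances, the poor scaling of slack bus
control in one and two dimensions follows from one Rayleigh quotient and the
count $s_i^d\ge i$. These lower bounds hold on all finite connected subgraphs
of lattices and fuzzes, and have the exact order on boxes of bounded aspect
ratio. The uniform bound for droop and DAPI control follows from one energy
inequality, which does not require the communication graph to match the
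electrical one.

\end{document}
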